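# The Training Threshold for Joint Transmit and Receive Filter Optimization in Large Reciprocal Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many pilots two large arrays need to learn a transmit beamformer and a receive filter together. The arrays have comparable sizes, with geometric mean $M$, and exchange pilots over a static reciprocal channel. The channel is one specular path with unknown Gaussian steering vectors, plus Rayleigh scattering too weak to hide that path in the spectrum. The noise at each end is Gaussian with an unknown, well-conditioned covariance matrix, and the clairvoyant signal-to-noise ratio (SNR) stays of order one as $M$ grows. We prove that acquisition of the path has a sharp threshold at $\kappa M\ln M$ pilots, where $\kappa$ is the value of an explicit convex problem. Below the threshold, no adaptive protocol asymptotically exceeds the SNR available from scattering alone, even with known covariances and unlimited cooperation. Above it, a protocol with no feedback link, designed from limiting statistics only, attains the clairvoyant SNR whenever the path raises that SNR by a nonvanishing amount. For vanishing scattering, $\kappa=2/\sqrt{\gamma_1\gamma_2}$, where $\gamma_1,\gamma_2$ are the clairvoyant SNRs of the two directions.**

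***Index Terms*—Beam alignment, finite sample size, two-way training, unknown noise covariance, noisy power method, random matrix theory, Szegő's formula.**

## I. Introduction

A linear filter is built from a channel and a noise covariance matrix that must both be estimated. For a receive filter alone, a number of samples proportional to the array size gives a fixed fraction of the optimal SNR. Zhang, Rubio, Palomar, and Mestre [1] analyzed this regime with both quantities unknown. They closed by pointing to systems that beamform on transmit as well as on receive.

With two arrays, the estimation problems are coupled. A terminal learns its steering vector only from the energy that the other terminal manages to aim at it, and initially neither can aim. The pilots therefore become part of the design. We ask how many pilots are needed when they are chosen in the best possible way.

### A. Literature Review

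The receive-only theory starts with the rule of Reed, Mallett, and Brennan [2]. Diagonal loading in large arrays was optimized in [3] for a known channel and in [1] for an estimated one. Local minimax limits under finite training appear in [4].

For two-sided systems, the classical approach is iterative time reversal [5], which runs the power method over the channel [6]. Later proposals include Arnoldi iterations [7], noise-averaging recursions [8], and learned pilot policies [9]. The power method with perturbed products is analyzed in [10]. These works study particular algorithms.

The closest converse is due to Simchowitz, El Alaoui, and Recht [11]. They determine, up to constant factors, how many *exact* matrix–vector products are needed to find a planted eigenvector. We borrow their idea that the present overlap limits the next gain in information. Related recursions govern first-order methods with a fixed number of iterations [12] and the burn-in of nonlinear bandits [13].

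With noisy products, a protocol must also decide how to divide its energy between repeating old directions and trying new ones. To our knowledge, the optimal division and the resulting constant were not known, even without scattering.

### B. Methodology and Contributions

For the model of Section II, we obtain three results.

1. We bound the exponential rate at which any adaptive protocol can increase its array gain.
2. We construct decentralized protocols that approach this rate without knowing the noise covariances. This gives a sharp threshold of order $M\ln M$. In particular, the proportional regime of [1] is insufficient to acquire the path.
3. We evaluate the threshold explicitly for vanishing scattering and for equal white noise. In white noise, its ratio to the cost of Lanczos iteration with averaging tends to zero as the scattering approaches the level that hides the path.

The converse measures time by the logarithm of what each terminal has learned. On this clock the steering vector becomes an exponential function, of which the pilots can see only the past. Their efficiency is then bounded by a prediction problem, which Szegő's formula solves. The resulting optimization resembles that for Gaussian feedback capacity [14]. The construction uses spectral factorization and the Gaussian conditioning technique of [15].

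### C. Organization of the Paper

Section II describes the model and the training procedure. Section III states the theorems, and Section IV evaluates the threshold. Section V concludes. The proofs are in the Appendix.

### D. Notation

Vectors and matrices are in boldface. The symbol $\|\cdot\|$ denotes the Euclidean, spectral, or $L^2$ norm, and $\|\cdot\|_F$ the Frobenius norm. The terminals are $i\in\{1,2\}$, and $i'=3-i$. We write $\ell=\ln M$. Positive constants $c,C$ do not depend on $M$. "With high probability" means with probability tending to one. The Fourier transform is $\hat\psi(\omega)=\int\psi(\tau)e^{-\mathrm i\omega\tau}d\tau$.

## II. Problem Formulation

### A. Signal Model

Terminal $i$ has $M_i$ antennas, and $M=\sqrt{M_1M_2}$. At each time $n=1,\dots,N$, one terminal transmits a pilot $\mathbf p(n)$ with $\|\mathbf p(n)\|\le1$. The other observes

$$\mathbf y(n)=\mathbf H\mathbf p(n)+\mathbf n_2(n)\quad\text{or}\quad \mathbf y(n)=\mathbf H^H\mathbf p(n)+\mathbf n_1(n).\tag{1}$$

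The second form follows from reciprocity after conjugating the transmitted and received vectors. The noise vectors $\mathbf n_i(n)\sim\mathcal{CN}(\mathbf 0,\mathbf R_i)$ are independent of each other and of the channel

$$\mathbf H=\frac1M\mathbf h_2\mathbf h_1^H+\sigma_M\mathbf W.\tag{2}$$

Here $\mathbf h_i\sim\mathcal{CN}(\mathbf 0,\mathbf I_{M_i})$, the entries of $\mathbf W$ are $\mathcal{CN}(0,1/M)$, and all are independent. Thus no array manifold is assumed. The specular term has norm tending to one, and the transmit power is absorbed into $\mathbf R_i$. A fixed Rician factor corresponds to $\sigma_M\to0$.

A *protocol* chooses each direction and pilot from all earlier observations at both terminals and from independent randomness. It finally outputs a unit transmit beamformer $\mathbf x\in\mathbb C^{M_1}$ and a nonzero receive filter $\mathbf w\in\mathbb C^{M_2}$. It is *decentralized* if the order of transmissions is fixed in advance and each terminal uses only its own observations and randomness.

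### B. Design Criteria

The output SNR and its two benchmarks are

$$\mathsf{SNR}=\frac{|\mathbf w^H\mathbf H\mathbf x|^2}{\mathbf w^H\mathbf R_2\mathbf w},\qquad \mathsf{SNR}^\star=\|\mathbf R_2^{-1/2}\mathbf H\|^2,\qquad \mathsf{SNR}_{\mathsf{sc}}=\|\sigma_M\mathbf R_2^{-1/2}\mathbf W\|^2 .$$

The first benchmark is the clairvoyant optimum. The second is the optimum with the specular path removed. We also track the array gain $|\mathbf h_1^H\mathbf x|^2$, which is of order one for an untrained beam and of order $M$ for an aligned one.

### C. The Procedure for Designing $\mathbf x$ and $\mathbf w$

The proposed protocol has three stages.

*1) Covariance Estimation:* Each terminal observes $n_0=\lceil M\sqrt\ell\rceil$ zero pilots and forms the sample covariance matrix $\hat{\mathbf R}_i$. A fixed finite partition of the real line into intervals, indexed by $b$, groups the eigenvalues of $\hat{\mathbf R}_i$ into *bands*. Let $\boldsymbol\Pi_{i,b}$ be the corresponding spectral projectors.

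*2) Acquisition:* In a *round*, one terminal sends a vector $\mathbf p$ of arbitrary norm by repeating the pilot $\sqrt{M/n}\,\mathbf p$ for $n=\max\{1,\lceil M\|\mathbf p\|^2\rceil\}$ symbols. The receiving terminal $i$ divides the sum of its observations by $\sqrt{nM}$. This gives $\mathbf y=\mathbf H\mathbf p+\boldsymbol\zeta$ or $\mathbf y=\mathbf H^H\mathbf p+\boldsymbol\zeta$, with $\boldsymbol\zeta\sim\mathcal{CN}(\mathbf 0,\mathbf R_i/M)$. For each band, the terminal orthogonalizes $\boldsymbol\Pi_{i,b}\mathbf y$ against all its stored *basis vectors*, normalizes the result, and stores it.

Rounds are grouped into *blocks*, which all follow one finite *schedule* with fixed real coefficients:

- A block starts from a unit vector at terminal 1, the *seed*. The first seed is any unit vector in one band and is stored as a basis vector.
- Each terminal forms orthonormal *working vectors* by combining the basis vectors it has created in the block. Terminal 1 may also use the seed.
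- Every vector sent is a combination of the sender's working vectors.
- One working vector of terminal 1, which does not involve the seed and is not used in any transmission of the block, becomes the next seed.

The schedule is constructed in Lemma 4. In its main part, each terminal sends a long moving average of its past working vectors.

*3) Refinement:* Terminal 1 draws a uniformly random unit vector in the span of its basis vectors. From this vector, the terminals run $\lceil\ell^{1/4}\rceil$ power iterations with $\mathbf H^H\mathbf H$. They then run $d\le\ell^{1/4}$ iterations with $\mathbf H^H\hat{\mathbf R}_2^{-1}\mathbf H$, where $d\to\infty$ slowly. Each product with $\mathbf H$ or $\mathbf H^H$ is measured by normalizing the vector and averaging $n_0$ pilots. The last iterate is $\mathbf x$, and $\mathbf w=\hat{\mathbf R}_2^{-1}\mathbf y$, where $\mathbf y$ is a measurement of $\mathbf H\mathbf x$.

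Stages 1 and 3 use only $O(M\ell^{3/4})$ pilots.

## III. Main Results

### A. Assumptions and Further Definitions

We let $M\to\infty$ under the following assumptions.

(A1) $M_i/M\to\beta_i\in(0,\infty)$, so that $\beta_1\beta_2=1$.

(A2) The matrices $\mathbf R_i$ are deterministic, with eigenvalues in a fixed interval $[r_-,r_+]\subset(0,\infty)$. Their empirical eigenvalue distributions converge weakly to $\mu_i$.

(A3) $0\le\sigma_M\to\sigma<1$.

Assumption (A3) is the condition under which the path separates from the scattering spectrum. By [16], in probability,

$$\|\mathbf H\|^2\to(1+\sigma^2\beta_1)(1+\sigma^2\beta_2),\qquad\|\mathbf H\|^2-\|\sigma_M\mathbf W\|^2\to(1-\sigma^2)^2.\tag{3}$$

One statement below also needs the path to matter for the SNR:

(A4) For some $c>0$, $\mathsf{SNR}^\star\ge\mathsf{SNR}_{\mathsf{sc}}+c$ with high probability.

This is automatic if $\sigma=0$ or, by (3), if $\mathbf R_2$ is a multiple of the identity.

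For nonnegative functions $w,g$ of a frequency $\omega\in\mathbb R$, define

$$\mathsf G[w]=\exp\int\frac{\ln w(\omega)}{\pi(1+\omega^2)}d\omega,\qquad f_r(g)=\frac{g}{\sigma^2g+r},\qquad\Gamma_i(g)=\int\mathsf G[f_r(g)]\,d\mu_i(r).$$

The threshold is $N^\star=\kappa M\ln M$, where

$$\kappa=\inf\left\{\frac1{4\pi}\int(g_1+g_2)\,d\omega:\ g_1,g_2\ge0\text{ integrable},\ \ \Gamma_1(g_1)\Gamma_2(g_2)\ge1\right\}.\tag{4}$$

The function $g_i$ is the temporal energy spectrum of the pilots sent to terminal $i$. In $f_r$, scattering acts as a diagonal loading of the noise covariance, with a frequency-dependent load $\sigma^2g(\omega)$. Lemma 1 shows that (4) is a convex problem and that $0<\kappa<\infty$.

### B. The Limit for Arbitrary Protocols

*Theorem 1:* Assume (A1)–(A3), fix $\theta>0$, and let $N\le\theta N^\star$. For every protocol, even one that knows $\mathbf R_1$ and $\mathbf R_2$, and every $\delta>0$,

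$$|\mathbf h_1^H\mathbf x|^2\le M^{\theta+\delta}$$

with high probability. In particular, if $\theta<1$, then $\mathsf{SNR}\le\mathsf{SNR}_{\mathsf{sc}}+o_P(1)$.

*Proof:* See the Appendix. ■

### C. Attaining the Limit

*Theorem 2:* Assume (A1)–(A3) and fix $\delta>0$. There are decentralized protocols, whose bands and schedule depend only on $\delta,\beta_i,\sigma,\mu_i$, with the following properties for large $M$.

(i) For each $0<\theta\le1$, at most $(\theta+\delta)N^\star$ pilots give $|\mathbf h_1^H\mathbf x|^2\ge M^\theta/\ln^4M$ with high probability.

(ii) If (A4) also holds, at most $(1+\delta)N^\star$ pilots give $\mathsf{SNR}^\star-\mathsf{SNR}\to0$ in probability.

*Proof:* See the Appendix. ■

To first order, the best array gain in decibels therefore grows linearly in $N$ until it saturates at $N^\star$. Neither a free feedback link nor knowledge of the covariance matrices changes this threshold. When $\sigma=0$, the best attainable ratio $\mathsf{SNR}/\mathsf{SNR}^\star$ jumps from zero to one at $N^\star$.

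## IV. Evaluation of the Threshold

*Corollary 1:* Assume (A1)–(A3).

(i) If $\sigma=0$, let $\gamma_i=\int r^{-1}d\mu_i(r)$, which is the limiting clairvoyant SNR at terminal $i$. Then

$$N^\star=\frac{2M\ln M}{\sqrt{\gamma_1\gamma_2}}.\tag{5}$$

(ii) If $\mathbf R_i=r\mathbf I$ at both terminals and $0<\sigma<1$, then

$$\kappa=\frac{rs^2}{2\pi\sigma^2}\int_0^{\pi/2}\frac{d\phi}{1+\sqrt{1+s^2\cos^2\phi}},\tag{6}$$

where $s>0$ is the unique solution of

$$\frac2\pi\int_0^{\pi/2}\operatorname{arsinh}\left(\frac1{s\cos\phi}\right)d\phi=\ln\frac1\sigma.\tag{7}$$

As $\sigma\uparrow1$, this constant satisfies

$$\kappa\sim\frac{r}{\pi^2(1-\sigma)}\ln^2\frac1{1-\sigma}.\tag{8}$$

*Proof:* See the Appendix. ■

For comparison, consider equal white noise and suppose that each terminal sends only its newest basis vector, with squared norm $g$. This is Lanczos iteration with averaging. By the overlap recursion (17) below, a round trip multiplies the gain by $f_r(g)^2$. The corresponding constant is

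$$\min_{g:\,f_r(g)>1}\frac{g}{\ln f_r(g)}.$$

At $\sigma=0$ it equals $er$, against the optimal $2r$. As $\sigma\uparrow1$ it is asymptotic to $r/(1-\sigma)^2$, whereas (8) has only one power of $1-\sigma$.

## V. Conclusions and Discussion

We have found the first-order training cost of acquiring a specular path between two large reciprocal arrays, over all adaptive protocols. It is approached by a decentralized procedure that reuses old directions through a temporal filter.

The results are asymptotic. The lower-order costs of the construction decay slowly relative to $N^\star$, and we make no claim about moderate array sizes. The proofs use Gaussian steering vectors and independent Gaussian scattering. A known array manifold, correlated scattering, and the exact SNR obtainable from scattering when $N$ is proportional to $M$ are not covered.

## Appendix

We begin with two analytic facts. Throughout, $f_r$ is concave and operator monotone, and $f_r(g)\le g/r$.

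*Lemma 1:* Let $\kappa(a)$ denote (4) with the constraint $\Gamma_1\Gamma_2\ge e^a$. Then $\kappa(a)$ is positive, finite, and continuous near $a=0$.

*Proof:* The geometric mean $\mathsf G$ is concave and increasing. Hence $\Gamma_i$ and $\ln\Gamma_i$ are concave, and $\kappa(a)$ is convex. As $c\to\infty$, we have $\Gamma_i(c/(1+\omega^2))\uparrow\sigma^{-2}\in(1,\infty]$. Thus $\kappa(a)$ is finite, and so continuous, near zero.

Since $\mathsf G[1+\omega^2]=4$, Jensen's inequality gives

$$\Gamma_i(g)\le\gamma_i\mathsf G[g]=\frac{\gamma_i}4\mathsf G[(1+\omega^2)g]\le\frac{\gamma_i}{4\pi}\int g\,d\omega,\tag{9}$$

where $\gamma_i=\int r^{-1}d\mu_i$. This proves positivity. ■

The next lemma is a form of the classical Szegő–Krein formula.

*Lemma 2:* Let $w$ be bounded above and away from zero. There is $\psi\in L^2(\mathbb R)$ with $\psi(\tau)=\sqrt2e^\tau$ for $\tau<0$ and

$$\frac1{2\pi}\int w|\hat\psi|^2d\omega=\mathsf G[w].$$

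*Proof:* Let $F$ be the outer function on the right half-plane with $|F(\mathrm i\omega)|^2=w(\omega)$. Both $F$ and $1/F$ are bounded, and $|F(1)|^2=\mathsf G[w]$ [17]. Set

$$\hat\psi(\omega)=\frac{\sqrt2F(1)}{(1-\mathrm i\omega)F(\mathrm i\omega)}.$$

The integral identity is immediate. The function $(F(1)/F(z)-1)/(1-z)$ belongs to the Hardy space $H^2$. By the Paley–Wiener theorem, $\psi$ therefore agrees on $\tau<0$ with the inverse transform of $\sqrt2/(1-\mathrm i\omega)$, which is $\sqrt2e^\tau$ there. ■

### A. Proof of Theorem 1

All $o(1)$ terms in this proof are deterministic and uniform in the indices and in $r\in[r_-,r_+]$.

*Step 1: Posterior means.* Split time into $K=\lceil\ell^4\rceil$ consecutive segments of at most $N/K+1$ pilots. Let $\mathcal F_k$ contain the protocol's randomness and the observations in the first $k$ segments. Let $\mathbf G_{i,k}=M^{-1}\sum\mathbf p(n)\mathbf p(n)^H$, summed over the pilots sent by terminal $i$ in these segments. Then

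$$\operatorname{tr}\mathbf G_{1,K}+\operatorname{tr}\mathbf G_{2,K}\le N/M\le C\ell,\qquad\operatorname{tr}(\mathbf G_{i,k}-\mathbf G_{i,k-1})\le C\ell^{-3}.$$

Put $\varphi_i=\int f_r\,d\mu_i(r)$, and define

$$\hat{\mathbf h}_{i,k}=\mathsf E[\mathbf h_i\mid\mathbf h_{i'},\mathcal F_k],\qquad S_{i,k}=\mathbf h_i^H\varphi_{i'}(\mathbf G_{i,k})\mathbf h_i .$$

Both vanish at $k=0$, and $S_{i,k}$ is nondecreasing in $k$.

*Lemma 3:* Given $(\mathbf h_{i'},\mathcal F_k)$, the vector $\mathbf h_i$ is Gaussian with covariance at most $\mathbf I$. With high probability, for all $i$ and $k$,

$$\|\hat{\mathbf h}_{i,k}\|^2\le(1+o(1))\beta_iS_{i',k}+C\ell^2.\tag{10}$$

*Proof:* Take $i=2$ and omit $k$. Given $\mathbf h_1$, the observations are linear in the Gaussian pair $(\mathbf h_2,\mathbf W)$. The adaptive choice of pilots contributes no parameter-dependent factor to the likelihood. Hence $\mathbf h_2$ has a Gaussian posterior with covariance $(\mathbf I+\mathbf J)^{-1}$. The Schur complement formula gives

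$$\mathbf e^H\mathbf J\mathbf e=M\min_{\mathbf V}\left\{\|\mathbf V\|_F^2+\operatorname{tr}[\mathbf Y^H\mathbf R_2^{-1}\mathbf Y\mathbf G_1]+\operatorname{tr}[\mathbf Y^H\mathbf G_2\mathbf Y\mathbf R_1^{-1}]\right\},$$

where $\mathbf Y=\mathbf e\mathbf h_1^H/M+\sigma_M\mathbf V$.

Let $\mathbf e$ be a unit eigenvector of $\mathbf R_2$ with eigenvalue $r$. Choose $\mathbf V=-\sigma_M\mathbf e\mathbf h_1^H\mathbf G_1(\sigma_M^2\mathbf G_1+r\mathbf I)^{-1}/M$. Then

$$M\mathbf e^H\mathbf J\mathbf e\le\mathbf h_1^H\mathbf G_1(\sigma_M^2\mathbf G_1+r\mathbf I)^{-1}\mathbf h_1+\frac{\|\mathbf h_1\|^2}{r_-}\mathbf e^H\mathbf G_2\mathbf e .$$

We sum this over an eigenbasis. Uniformly in $g\ge0$, we have $g/(\sigma_M^2g+r)\le(1+o(1))f_r(g)$. The functions $r\mapsto(\sigma^2g+1)/(\sigma^2g+r)$ are uniformly Lipschitz and bounded above and away from zero. Replacing the empirical eigenvalue distribution by $\mu_2$ therefore costs another factor $1+o(1)$. On the event $\|\mathbf h_1\|^2\le2M_1$, we obtain

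$$\operatorname{tr}\mathbf J\le(1+o(1))\beta_2S_1+C\ell .$$

For $0<\lambda<1$, the variable $(1-\lambda)^{M_2}\mathsf E[e^{\lambda\|\mathbf h_2\|^2}\mid\mathbf h_1,\mathcal F_k]$ has mean one. Put $\mathbf D=\mathbf I-(\mathbf I+\mathbf J)^{-1}\preceq\mathbf J$. Gaussian integration shows that this variable is at least

$$\det\left(\mathbf I+\frac{\lambda\mathbf D}{1-\lambda}\right)^{-1}e^{\lambda\|\hat{\mathbf h}_2\|^2}\ge\exp\left(\lambda\|\hat{\mathbf h}_2\|^2-\frac{\lambda\operatorname{tr}\mathbf J}{1-\lambda}\right).$$

Take $\lambda=1/\ell$. By Markov's inequality, $\|\hat{\mathbf h}_2\|^2\le\operatorname{tr}\mathbf J/(1-\lambda)+\ell^2$ except with probability $1/M$. A union bound finishes the proof. ■

*Step 2: Two logarithmic clocks.* Let $\mathbf Q\succeq\mathbf 0$ be determined by $(\mathbf h_{i'},\mathcal F_k)$. Lemma 3 implies

$$\|\mathbf Q^{1/2}(\mathbf h_i-\hat{\mathbf h}_{i,k})\|^2\le\ell\operatorname{tr}\mathbf Q\tag{11}$$

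except with probability $2M^{-1/2}$. Indeed, the left side is conditionally a weighted sum of unit exponentials with total weight at most $\operatorname{tr}\mathbf Q$. Its moment generating function at $1/(2\operatorname{tr}\mathbf Q)$ is thus at most two.

Let $\boldsymbol\Delta_{i,k}=\hat{\mathbf h}_{i,k}-\hat{\mathbf h}_{i,k-1}$. At each $k$, apply (11) to

$$\boldsymbol\Delta_{i,j}\boldsymbol\Delta_{i,j}^H\ \ (j\le k),\qquad\mathbf G_{i,j}\ \ (j\le k),\qquad\varphi_{i'}(\mathbf G_{i,k})-\varphi_{i'}(\mathbf G_{i,k-1}).$$

The last matrix has trace at most $C\ell^{-3}$. Also apply (11) to $\mathbf x\mathbf x^H$ for $i=1$, $k=K$. These $O(K^2)$ bounds and (10) hold together with high probability. The rest of the proof is deterministic on this event.

Subtracting consecutive residuals gives, for $j<k$,

$$|\boldsymbol\Delta_{i,j}^H\boldsymbol\Delta_{i,k}|\le2\sqrt\ell\,\|\boldsymbol\Delta_{i,j}\|,\qquad\|\mathbf G_{i,j}^{1/2}\boldsymbol\Delta_{i,k}\|\le C\ell.\tag{12}$$

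Put $d_{i,j}=\|\boldsymbol\Delta_{i,j}\|^2+\ell^{20}$, and let $\mathbf U_i$ have columns $\boldsymbol\Delta_{i,j}/\sqrt{d_{i,j}}$. By (12), the off-diagonal part of $\mathbf U_i^H\mathbf U_i$ has norm at most $2K\ell^{-19/2}=o(1)$. Consequently,

$$\|\mathbf U_i\|^2\le1+o(1),\qquad\sum_{j\le k}d_{i,j}\le(1+o(1))\left(\|\hat{\mathbf h}_{i,k}\|^2+K\ell^{20}\right).$$

Set $Z=\ell^{30}$. By (10), there is a deterministic positive sequence $\delta_M\to0$ such that $\|\mathbf U_i\|^2\le1+\delta_M$ and

$$m_{i,k}:=(1+\delta_M)(Z+\beta_iS_{i',k})\ge\max\Big\{Z+\sum_{j\le k}d_{i,j},\ \|\hat{\mathbf h}_{i,k}\|^2\Big\}.\tag{13}$$

From (11), $S_{i,k}-S_{i,k-1}\le C\ell^{-3}m_{i,k}$. Summing gives $m_{i',k}\le C\ell\,m_{i,k}$, and hence $m_{i,k}-m_{i,k-1}\le C\ell^{-2}m_{i,k}$. The nondecreasing clocks $\tau_{i,k}=\frac12\ln(m_{i,k}/Z)$ therefore satisfy

$$\tau_{i,0}=o(1),\qquad\tau_{i,k}-\tau_{i,k-1}=O(\ell^{-2}),\qquad|\tau_{1,k}-\tau_{2,k}|=O(\ln\ell).\tag{14}$$

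Let $\Lambda=\max_i\tau_{i,K}$. By (11) and (13), $|\mathbf h_1^H\mathbf x|^2\le CZe^{2\Lambda}$. It remains to bound $\Lambda$, and we may assume $\Lambda\ge\sqrt\ell$.

*Step 3: A spectral bound for each terminal.* Fix $i$ and omit it from the notation. Let $\tilde\tau_k=\frac12\ln(1+\sum_{j\le k}d_j/Z)$, so that $\tilde\tau_k\le\tau_k$. The functions

$$\chi_j(\tau)=\sqrt{2Z/d_j}\;e^\tau\,1\{\tilde\tau_{j-1}<\tau\le\tilde\tau_j\}$$

are orthonormal and supported in $[0,\Lambda]$. Define

$$\mathbf k(\tau)=\sum_j\frac{\chi_j(\tau)\boldsymbol\Delta_j}{\sqrt{d_j}},\qquad\mathbf b(\omega)=\int\mathbf k(\tau)e^{\mathrm i\omega\tau}d\tau,\qquad g(\omega)=\frac{\mathbf b(\omega)^H\mathbf G_K\mathbf b(\omega)}{(1+\delta_M)\Lambda}.$$

Bessel's inequality gives $\|\mathbf b(\omega)\|^2\le(1+\delta_M)\Lambda$, so $g\le C\ell$. Plancherel's identity gives $\frac1{2\pi}\int\mathbf b\mathbf b^Hd\omega=\mathbf U\mathbf U^H$. Using also the concavity of $f_r$ and $f_r(0)=0$, we get

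$$\frac1{2\pi}\int g\,d\omega\le\frac{\operatorname{tr}\mathbf G_K}\Lambda,\qquad\mathbf b^Hf_r(\mathbf G_K)\mathbf b\le(1+\delta_M)\Lambda f_r(g).\tag{15}$$

Fix $r$ and apply Lemma 2 with $w=f_r(g)+1/\ell$. The resulting $\psi$ has $\|\psi\|^2\le\ell\,\mathsf G[w]\le C\ell^2$. Put $\mathbf v(t)=\int\mathbf k(\tau)\psi(\tau-t)d\tau$. For $t\ge\tau_k$, the prescribed form of $\psi$ on the negative axis gives

$$\mathbf v(t)=\frac{\hat{\mathbf h}_k}{\sqrt Ze^t}+\sum_{j>k}c_j(t)\frac{\boldsymbol\Delta_j}{\sqrt{d_j}},\qquad\sum_j|c_j(t)|^2\le\|\psi\|^2 .$$

By (11) and (12),

$$\left\|f_r(\mathbf G_k)^{1/2}\left(\mathbf v(t)-\frac{\mathbf h}{\sqrt Ze^t}\right)\right\|\le\frac{C\ell}{\sqrt Z}+C\ell^{-9}\sqrt K\|\psi\|=O(\ell^{-6}).$$

Moreover, $f_r(\mathbf G_k)\preceq f_r(\mathbf G_K)$ and $\|f_r(\mathbf G_K)^{1/2}\mathbf v(t)\|=O(\ell^{3/2})$. Therefore

$$\frac{\mathbf h^Hf_r(\mathbf G_k)\mathbf h}{Ze^{2t}}\le\mathbf v(t)^Hf_r(\mathbf G_K)\mathbf v(t)+o(1),\qquad t\ge\tau_k .$$

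By Plancherel's identity, (15), and Lemma 2,

$$\int_{\mathbb R}\mathbf v(t)^Hf_r(\mathbf G_K)\mathbf v(t)\,dt=\frac1{2\pi}\int|\hat\psi|^2\,\mathbf b^Hf_r(\mathbf G_K)\mathbf b\,d\omega\le(1+\delta_M)\Lambda\,\mathsf G[w].$$

To remove the term $1/\ell$ from $w$, fix $\delta'>0$ and let $g_0=\delta'/(1+\omega^2)$. Then

$$w\le f_r(g+g_0)\left(1+\frac1{\ell f_{r_+}(g_0)}\right).$$

The geometric mean of the last factor tends to one by dominated convergence. Restore the index, write $g_{i'}=g+g_0$, and integrate over $\mu_{i'}(dr)$. This yields

$$\sum_{k<K}\int_{\tau_{i,k}}^{\tau_{i,k+1}}\frac{S_{i,k}}{Ze^{2t}}\,dt\le(1+o(1))\Lambda\,\Gamma_{i'}(g_{i'}).\tag{16}$$

Additive errors have been absorbed using $\Gamma_{i'}(g_{i'})\ge\Gamma_{i'}(g_0)>0$.

*Step 4: Closing the loop.* Interpolate both clocks linearly in $k$. By (13), (14), and (16),

$$\int e^{2(\tau_{i'}-\tau_i)}d\tau_i\le(1+o(1))\Lambda\beta_{i'}\Gamma_{i'}(g_{i'}).$$

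Each clock has total increase $\Lambda-O(\ln\ell)$. Jensen's inequality and (14) give

$$\frac2\Lambda\int(\tau_{i'}-\tau_i)\,d\tau_i\le\ln\big(\beta_{i'}\Gamma_{i'}(g_{i'})\big)+o(1).$$

Add the two inequalities. The left sides sum to the boundary term

$$-\frac2\Lambda\int(\tau_1-\tau_2)\,d(\tau_1-\tau_2)=O\left(\frac{\ln^2\ell}\Lambda\right)=o(1).$$

Since $\beta_1\beta_2=1$, we conclude that $\Gamma_1(g_1)\Gamma_2(g_2)\ge1-o(1)$. Lemma 1 and (15) now imply

$$\kappa-o(1)\le\frac1{4\pi}\int(g_1+g_2)\,d\omega\le\frac N{2M\Lambda}+\frac{\delta'}2 .$$

For small $\delta'$ and large $M$, this gives $2\Lambda\le(\theta+\delta/2)\ell$, which proves the gain bound. The SNR bound follows from

$$\sqrt{\mathsf{SNR}}\le\|\mathbf R_2^{-1/2}\mathbf H\mathbf x\|\le\sqrt{\mathsf{SNR}_{\mathsf{sc}}}+\frac{\|\mathbf R_2^{-1/2}\mathbf h_2\|}M|\mathbf h_1^H\mathbf x| .\qquad■$$

### B. Proof of Theorem 2

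Choose band intervals with positive $\mu_i$-masses $\mu_{i,b}$ and with no atoms at their endpoints. Let $r_{i,b}$ be the conditional mean of $\mu_i$ on interval $b$. The measure $\sum_b\mu_{i,b}\delta_{r_{i,b}}$ can be made arbitrarily close to $\mu_i$.

The standard Gaussian sample covariance bound gives $\|\hat{\mathbf R}_i-\mathbf R_i\|=O(\ell^{-1/4})$ with high probability. Also, $\hat{\mathbf R}_i$ is independent of the channel. We may therefore condition on $\hat{\mathbf R}_i$ and $\mathbf h_i$ and assume

$$\frac{\operatorname{tr}\boldsymbol\Pi_{i,b}}M\to\beta_i\mu_{i,b},\qquad\frac{\|\boldsymbol\Pi_{i,b}\mathbf h_i\|^2}M\to\beta_i\mu_{i,b},\qquad\frac{\operatorname{tr}[\boldsymbol\Pi_{i,b}\mathbf R_i]}M\to\beta_i\mu_{i,b}r_{i,b}.$$

Call $\mathbf h_i^H\mathbf q$ the *overlap* of a vector $\mathbf q$ at terminal $i$. A schedule determines *nominal overlaps* recursively. The seed has nominal overlap one, and nominal overlaps extend linearly to combinations.

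For the recursive step, consider the vectors sent to terminal $i$ so far in the block. Let the rows of $\mathbf X$ be their coefficients in the sender's working vectors, and let $\mathbf a$ list the nominal overlaps of those working vectors. The basis vectors created in band $b$ are assigned the nominal overlaps

$$\sqrt{\beta_i\mu_{i,b}}\;\mathbf L^{-1}\mathbf X\mathbf a,\qquad\mathbf L\mathbf L^T=\sigma^2\mathbf X\mathbf X^T+r_{i,b}\mathbf I,\tag{17}$$

where $\mathbf L$ is the lower triangular Cholesky factor.

Let $A$ be the nominal overlap of the next seed. Let $E$ be the sum of the squared norms of all vectors sent in the block. A block uses $ME+O(1)$ pilots.

*Lemma 4:* For every $\delta'>0$, there are bands and a schedule with $A\ge4$ and $E\le2(\kappa+\delta')\ln(A/2)$.

*Proof:* By Lemma 1 and concavity, there are even functions $g_i\ge c/(1+\omega^2)$ such that

$$\Gamma_1(g_1)\Gamma_2(g_2)>1,\qquad\frac1{4\pi}\int(g_1+g_2)\,d\omega<\kappa+\delta'.$$

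Since $\mathsf G[f_r(g_i)]$ is continuous in $r$, the first inequality survives a fine enough division into bands.

Let $P_\varepsilon$ be the Poisson measure of the unit circle at the point $e^{-\varepsilon}$. Under the substitution $\nu=\varepsilon\omega$, its density converges to $1/(\pi(1+\omega^2))$ and is dominated by $C/(1+\omega^2)$. Take $\varepsilon$ small, and let $\tilde g_i(\nu)$ be a Fejér mean of high order of $g_i(\nu/\varepsilon)$ on $[-\pi,\pi]$. These are positive even trigonometric polynomials with $\int\tilde g_i\,d\nu\le\varepsilon\int g_i\,d\omega$. The numbers

$$\tilde\Gamma_i=e^{-2\varepsilon}\sum_b\mu_{i,b}\exp\int\ln f_{r_{i,b}}(\tilde g_i)\,dP_\varepsilon$$

then satisfy $\tilde\Gamma_1\tilde\Gamma_2>1$. Choose $c_1,c_2>0$ with $\beta_i\tilde\Gamma_ic_{i'}^2>c_i^2$ for both $i$. Only their ratio is constrained.

By the Fejér–Riesz theorem, $\tilde g_i(\nu)=|u_i(e^{\mathrm i\nu})|^2$ for a real polynomial $u_i(z)=\sum_lu_{i,l}z^l$ with no zeros in the closed unit disk. Fix a large integer $D$ exceeding both degrees, and then a large integer $T$.

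The schedule starts with enough zero transmissions to give each terminal a supply of *padding* vectors of nominal overlap zero. By mixing the seed with padding, terminal 1 forms orthonormal working vectors $\mathbf q_*$ and $\mathbf q_{1,j}$, $-2D<j\le0$, with nominal overlaps $1/2$ and $c_1e^{\varepsilon j}$. It sends $\mathbf q_*$ once. Terminal 2 obtains a basis vector of positive nominal overlap and similarly forms $\mathbf q_{2,j}$ with nominal overlaps $c_2e^{\varepsilon j}$. Both constructions are possible after scaling $(c_1,c_2)$ down.

For $k=-D+1,\dots,T$, each terminal $i$ is then sent the vector

$$\sum_lu_{i,l}\,\mathbf q_{i',k-1-l}.\tag{18}$$

The corresponding rows of $\mathbf X$ are orthogonal to the preliminary rows. They contribute to $\mathbf L\mathbf L^T$ a Toeplitz block with symbol $\sigma^2\tilde g_i+r_{i,b}$.

Suppose inductively that $\mathbf q_{i',j}$ has nominal overlap $c_{i'}e^{\varepsilon j}$ for $j<k$. The entry of $\mathbf X\mathbf a$ at step $k$ is $c_{i'}e^{\varepsilon(k-1)}u_i(e^{-\varepsilon})$, and $u_i(e^{-\varepsilon})^2=\exp\int\ln\tilde g_i\,dP_\varepsilon$.

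The rows of the inverse Cholesky factor of a Toeplitz matrix with positive continuous symbol $w$ are the coefficients of its orthonormal polynomials $\Phi_n$. Szegő's theorem [18, Sec. 2.4] states that

$$e^{-2\varepsilon n}|\Phi_n(e^\varepsilon)|^2\to\exp\Big(-\int\ln w\,dP_\varepsilon\Big).$$

For $k\ge1$ the relevant degree is at least $D$. Hence the squared nominal overlaps of the basis vectors created at step $k$, summed over bands, equal

$$\beta_i\tilde\Gamma_ic_{i'}^2e^{2\varepsilon k}$$

up to a factor that tends to one as $D\to\infty$, uniformly in $k\ge1$. For large $D$, the sum exceeds $c_i^2e^{2\varepsilon k}$.

Terminal $i$ can thus combine these basis vectors with one unused padding vector to form a unit working vector $\mathbf q_{i,k}$ of nominal overlap exactly $c_ie^{\varepsilon k}$. This continues the induction.

The next seed is $\mathbf q_{1,T}$, so $A=c_1e^{\varepsilon T}$. Moreover,

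$$E\le1+(T+D)\frac\varepsilon{2\pi}\int(g_1+g_2)\,d\omega .$$

Taking $T$ large proves the lemma. ■

*Lemma 5:* Fix a schedule and condition on the history at the start of a block. Suppose that each terminal stores $O(\ell)$ basis vectors whose squared overlaps sum to $O(M/\ell)$. Let $\alpha$ be the overlap of the seed.

There is a centered complex Gaussian vector $\mathbf z$ of fixed dimension, with covariance between $c\mathbf I$ and $C\mathbf I$, such that the following holds except with probability $O(M^{-1/2})$. We have $\|\mathbf z\|\le\ell$, every new overlap is $O(|\alpha|+\|\mathbf z\|)$, and the next seed has overlap

$$\alpha'=A\alpha+\boldsymbol\lambda^T\mathbf z+o(1)(|\alpha|+\|\mathbf z\|).\tag{19}$$

Here $\boldsymbol\lambda\ne\mathbf 0$ is deterministic, and $o(1)$ is uniform over such histories.

*Proof:* The working vectors used by a terminal are orthonormal over the whole run. In the analysis, reveal the product of $\mathbf W$ or $\mathbf W^H$ with each of them when it is first used. Conditional on the revealed products, the compression of $\mathbf W$ to the two orthogonal complements still has independent Gaussian entries [15].

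Thus, on an enlarged probability space, the product for a new working vector $\mathbf q_j$ is $\boldsymbol\xi_j$ plus a vector in the span stored by the receiving terminal. Here $\boldsymbol\xi_j\sim\mathcal{CN}(\mathbf 0,\mathbf I/M)$ is independent of the past.

That stored span is invariant under the band projectors, and it is removed by orthogonalization. Let $\mathbf P$ project onto the complement of the span stored by terminal $i$ at the start of the block. Its new basis vectors in band $b$ are then exactly the Gram–Schmidt orthonormalization of

$$\mathbf y_{k,b}=\mathbf P\boldsymbol\Pi_{i,b}\Big(\sigma_M\sum_jX_{kj}\boldsymbol\xi_j+\boldsymbol\zeta_k+\frac{\mathbf h_i}M\sum_jX_{kj}\,\mathbf h_{i'}^H\mathbf q_j\Big).$$

Let $z_{k,b}$ be the overlap of the part involving $\boldsymbol\xi_j$ and $\boldsymbol\zeta_k$, and collect these variables from both terminals in $\mathbf z$. They are jointly Gaussian. The hypothesis gives $\|\mathbf P\boldsymbol\Pi_{i,b}\mathbf h_i\|^2/M\to\beta_i\mu_{i,b}$. Together with $r_-\mathbf I\preceq\mathbf R_i\preceq r_+\mathbf I$, this yields the covariance bounds.

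The inner products of the Gaussian parts have variance $O(1/M)$. By Chebyshev's inequality, they are all within $M^{-1/4}$ of their means except with probability $O(M^{-1/2})$. The bound $\|\mathbf z\|\le\ell$ fails with smaller probability.

Now use induction over the finitely many rounds. Earlier overlaps are $O(|\alpha|+\ell)=o(\sqrt M)$, so the term containing $\mathbf h_i$ has norm $o(1)$. The Gram matrix of the $\mathbf y_{k,b}$ therefore tends to the positive definite matrix $\beta_i\mu_{i,b}(\sigma^2\mathbf X\mathbf X^T+r_{i,b}\mathbf I)$. Also,

$$\mathbf h_i^H\mathbf y_{k,b}=z_{k,b}+(\beta_i\mu_{i,b}+o(1))\sum_jX_{kj}\,\mathbf h_{i'}^H\mathbf q_j .$$

Apply the inverse Cholesky factor. Each new overlap equals $\alpha$ times its nominal value (17), plus a fixed linear form in $\mathbf z$, plus $o(1)(|\alpha|+\|\mathbf z\|)$. These linear forms make a triangular system with nonzero diagonal. The next seed is a nonzero combination of the new basis vectors, so $\boldsymbol\lambda\ne\mathbf 0$. ■

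*Proof of (i):* Run $\lceil\theta\ell/(2\ln(A/2))\rceil+\lceil\sqrt\ell\rceil$ blocks of the schedule in Lemma 4. Including Stage 1, this uses at most $\theta(\kappa+\delta')M\ell+o(M\ell)$ pilots.

Until some seed reaches $|\alpha|^2\ge M^\theta/\ell^2$, each block adds $O(M/\ell^2+\ell^2)$ to the sum of squared overlaps. Lemma 5 therefore applies up to that time, with total exceptional probability $o(1)$.

Fix a large constant $B$. If $|\alpha|<B$, then (19) gives $|\alpha'|\ge B$ with probability bounded below by a positive constant. Level $B$ is thus reached within $\lceil\sqrt\ell\rceil$ blocks with high probability.

If $|\alpha|\ge B$, then $|\alpha'|\ge(A/2)|\alpha|$ unless $\|\mathbf z\|\ge c|\alpha|$. The latter event has probability at most $C/|\alpha|^2$. Since $A/2\ge2$, these failure probabilities sum to $O(B^{-2})$. As $B$ is arbitrary, some seed reaches $|\alpha|^2\ge M^\theta/\ell^2$ with high probability.

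Let $\mathbf x$ be a uniformly random unit vector in the span finally stored by terminal 1. This span has dimension $O(\ell)$ and contains every seed. Hence $|\mathbf h_1^H\mathbf x|^2\ge M^\theta/\ell^4$ with high probability. Taking $\delta'$ small proves (i).

*Proof of (ii):* Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\mathbf H^H\mathbf H$, with orthonormal eigenvectors $\mathbf v_j$. By (3) and interlacing, $s_1-s_2\ge c$ with high probability. We first show that every unit vector $\mathbf x$ computed from $\mathbf H$ and independent randomness satisfies

$$|\mathbf h_1^H\mathbf x|\le\|\mathbf h_1\|\,|\mathbf v_1^H\mathbf x|+O_P(1).\tag{20}$$

This is immediate if $\sigma_M=0$. Otherwise, integrate out $\mathbf h_2$ and condition on $\mathbf H$ and $\|\mathbf h_1\|$. The direction $\mathbf u=\mathbf h_1/\|\mathbf h_1\|$ has density proportional to $\exp(\rho\,\mathbf u^H\mathbf H^H\mathbf H\mathbf u)$, where

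$$\rho=\frac{M\|\mathbf h_1\|^2}{\sigma_M^2(M\sigma_M^2+\|\mathbf h_1\|^2)}\ge cM$$

with high probability.

The phases of the coordinates $\mathbf v_j^H\mathbf u$ are independent and uniform given their moduli. The squared moduli $y_j$, $j\ge2$, have density proportional to $\exp(-\rho\sum_j(s_1-s_j)y_j)$ on $\{y_j\ge0,\ \sum_jy_j\le1\}$. Each is conditionally a truncated exponential, so $\mathsf Ey_j\le1/(\rho(s_1-s_2))$. The part of $\mathbf x$ orthogonal to $\mathbf v_1$ therefore has an overlap with bounded conditional second moment. This proves (20).

By (i) with $\theta=1$ and (20), Stage 3 starts with $a:=|\mathbf v_1^H\mathbf x|\ge c\ell^{-2}$. Each of its first $\lceil\ell^{1/4}\rceil$ iterations normalizes $\mathbf H^H\mathbf H\mathbf x+\mathbf e$. With high probability, $\|\mathbf e\|=O(\ell^{-1/4})$ and $|\mathbf v_1^H\mathbf e|\le\ell/\sqrt M$ throughout. Thus the next value of $a$ is at least

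$$\frac{s_1a-\ell/\sqrt M}{\sqrt{s_1^2a^2+s_2^2(1-a^2)}+o(1)}.$$

For any fixed $\eta>0$, this multiplies $a$ by a constant greater than one while $a\le1-\eta$. For larger $a$, it loses at most a factor $1-o(1)$. After $O(\ln\ell)$ iterations, $a$ stays above $1-2\eta$. This part therefore ends with $|\mathbf v_1^H\mathbf x|\to1$.

Let $\mathbf x^\star$ be a top unit eigenvector of $\mathbf B=\mathbf H^H\mathbf R_2^{-1}\mathbf H$. The last display in the proof of Theorem 1 and (A4) imply $|\mathbf h_1^H\mathbf x^\star|\ge c\sqrt M$. By (20), $|\mathbf v_1^H\mathbf x^\star|\ge c$ with high probability. The current iterate therefore has $|\mathbf x^H\mathbf x^\star|\ge c$.

For fixed $d$, the next $d$ iterations return $\mathbf B^d\mathbf x/\|\mathbf B^d\mathbf x\|$ up to an error $o_P(1)$. By log-convexity of moments, its Rayleigh quotient satisfies

$$\frac{\mathbf x^H\mathbf B^{2d+1}\mathbf x}{\mathbf x^H\mathbf B^{2d}\mathbf x}\ge(\mathbf x^H\mathbf B^{2d}\mathbf x)^{1/(2d)}\ge c^{1/d}\,\mathsf{SNR}^\star .$$

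The estimated receive filter attains this quotient up to $o_P(1)$. Letting $d\to\infty$ sufficiently slowly proves (ii). ■

### C. Proof of Corollary 1

If $\sigma=0$, equality holds in (9) for $g\propto1/(1+\omega^2)$. Hence

$$\kappa=\min\{c_1+c_2:\ c_1,c_2>0,\ \gamma_1\gamma_2c_1c_2\ge1\}=\frac2{\sqrt{\gamma_1\gamma_2}},$$

which is (5).

For (ii), concavity and symmetry allow $g_1=g_2=g$. The Lagrangian integrand $g-c\ln f_r(g)/(1+\omega^2)$ is convex in $g$. Its pointwise minimizer is

$$g(\omega)=\frac r{2\sigma^2}\left(\sqrt{1+\frac{s^2}{1+\omega^2}}-1\right),\qquad s^2=\frac{4\sigma^2c}r .$$

With $\omega=\tan\phi$, we have $\sigma^2f_r(g)=\exp(-2\operatorname{arsinh}(1/(s\cos\phi)))$. The constraint $\mathsf G[f_r(g)]=1$ is therefore (7). Its left side decreases continuously from infinity to zero, so it has a unique solution. The cost $\frac1{2\pi}\int g\,d\omega$ equals (6).

As $\sigma\uparrow1$, we have $s\to\infty$. Both integrands in (6) and (7) are asymptotic to $1/(s\cos\phi)$ where $s\cos\phi$ is large. Any region where $s\cos\phi$ is bounded contributes $O(1/s)$. Both integrals are thus asymptotic to $(\ln s)/s$, and

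$$1-\sigma\sim\frac{2\ln s}{\pi s},\qquad\kappa\sim\frac{rs\ln s}{2\pi}.$$

Eliminating $s$ gives (8). ■

## References

[1] M. Zhang, F. Rubio, D. P. Palomar, and X. Mestre, "Finite-sample linear filter optimization in wireless communications and financial systems," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[2] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. AES-10, pp. 853–863, 1974.

[3] X. Mestre and M. Lagunas, "Finite sample size effect on minimum variance beamformers: Optimum diagonal loading factor for large arrays," *IEEE Trans. Signal Process.*, vol. 54, pp. 69–82, 2006.

[4] Z. Cheng, S. Chen, and D. Song, "Fundamental limits of adaptive beamforming under finite training," arXiv:2609.06136, 2026.

[5] C. Prada, F. Wu, and M. Fink, "The iterative time reversal mirror: A solution to self-focusing in the pulse echo mode," *J. Acoust. Soc. Amer.*, vol. 90, pp. 1119–1129, 1991.

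[6] T. Dahl, N. Christophersen, and D. Gesbert, "Blind MIMO eigenmode transmission based on the algebraic power method," *IEEE Trans. Signal Process.*, vol. 52, pp. 2424–2431, 2004.

[7] H. Ghauch, T. Kim, M. Bengtsson, and M. Skoglund, "Subspace estimation and decomposition for large millimeter-wave MIMO systems," *IEEE J. Sel. Topics Signal Process.*, vol. 10, pp. 528–542, 2016.

[8] D. Ogbe, D. J. Love, and V. Raghavan, "Noisy beam alignment techniques for reciprocal MIMO channels," *IEEE Trans. Signal Process.*, vol. 65, pp. 5092–5107, 2017.

[9] T. Jiang, F. Sohrabi, and W. Yu, "Active sensing for two-sided beam alignment and reflection design using ping-pong pilots," *IEEE J. Sel. Areas Inf. Theory*, vol. 4, pp. 24–39, 2023.

[10] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," in *Proc. NIPS*, 2014.

[11] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. ACM STOC*, 2018.

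[12] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[13] N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran, "Statistical complexity and optimal algorithms for nonlinear ridge bandits," *Ann. Statist.*, vol. 52, 2024.

[14] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, pp. 57–85, 2010.

[15] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, pp. 333–366, 2014.

[16] F. Benaych-Georges and R. R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *J. Multivar. Anal.*, vol. 111, pp. 120–135, 2012.

[17] P. Koosis, *Introduction to $H_p$ Spaces*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 1998.

[18] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*. Providence, RI, USA: Amer. Math. Soc., 2005.
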